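# DAG Searching on Few Prototypes: Hard at Rank Three, Approximable at Every Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain generalization method iDAG makes its causal graph search affordable by replacing the training set with one prototype per class and domain. The resulting problem has many variables but a fixed number of data points. We ask whether this compression makes the search tractable. For exact search it does not, unless P = NP: minimizing the ℓ₁-penalized least-squares score over DAGs, which is also the NOTEARS problem, is NP-hard with only **three data points**. This holds even for features of equal norm, and for such features three is the exact threshold. Hardness extends to the iDAG objective with two domains, two classes and normalized prototypes. For approximate search the compression succeeds: with $d$ features and $m$ prototypes, a DAG within a factor $1+\varepsilon$ of the global optimum can be found in time $f(m,\varepsilon)\,d^{2m}$ times a polynomial in the input length. This guarantee needs no assumption on the data.

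## 1. Introduction

Huang et al. [11] approach domain generalization by fitting one directed acyclic graph (DAG) to the learned features and the label. Their method, iDAG, minimizes a penalized reconstruction loss under the acyclicity constraint of NOTEARS [23]. To keep this step cheap, it evaluates the loss on class-conditional prototypes only. With $E$ training domains and $C$ classes, the search sees $m=EC$ data points, however wide the network is. On CMNIST, $m=4$.

Each evaluation of the loss clearly becomes cheaper. It is less clear what happens to the search. The usual evidence that DAG search is hard [4, 5] concerns discrete variables and datasets that grow with the number of variables. With a fixed number of binary observations, there are only boundedly many distinct variables. Real-valued prototypes also impose strong structure: every feature is a point of $\mathbb R^m$, and no node needs more than $m$ parents. We therefore ask:

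> *Does a fixed number of prototypes make DAG searching tractable?*

We answer by treating the search as a problem of ordering points in fixed dimension. Points on a circle can be ordered optimally by dynamic programming (Theorem 1). Points on a sphere in $\mathbb R^3$ already encode Hamiltonian cycles (Theorem 2). In every fixed dimension, however, a nearly optimal order can be built while remembering only boundedly many earlier points. This gives an approximation scheme whose exponent in $d$ does not depend on the accuracy (Theorem 3).

## 2. Related Works

**Hardness of structure learning.** Learning discrete Bayesian networks is NP-hard [4], also in the large-sample limit [5]. Work on the least-squares score cites these results as the reason for its difficulty [2, 23]. Parameterized analyses typically take a table of local scores as input and restrict the graph of candidate edges [8, 14]. Our reduction cannot prescribe such a table, since every score must arise from three numbers per variable. We know of no earlier hardness result for this score with a bounded number of samples.

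**Algorithms with guarantees.** Exact search by dynamic programming is exponential in $d$ [18]. Greedy search minimizes the unpenalized population score when the data follow a linear model with equal noise variances [16]. Harviainen et al. [10] give and survey worst-case approximation results for maximizing the improvement over the empty graph, with ratios that grow with the in-degree. We approximate the loss itself, to any accuracy and without a generative model. The low-rank method of [7] restricts the adjacency matrix, whereas here it is the data that have low rank.

**Geometric tools.** We borrow search over orders [20], the recurrence for polygon triangulation [12], reductions through grid drawings [6], kernels of convex hulls [1], and maximum-volume bases [3]. The new ingredients are the encoding of grid gadgets in a second-order term of the lasso cost, and the bounded-memory property of nearly optimal orders.

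## 3. Notation and Preliminary

Let $\nu_1,\dots,\nu_m\in\mathbb Q^d$ be the prototypes. The *profile* of feature $i$ is $v_i=(\nu_{1i},\dots,\nu_{mi})\in\mathbb Q^m$. Let $V$ be the family of all profiles and $r\le m$ its rank. Given a rational $\lambda>0$, the search problem is

$$
\mathrm{OPT}=\min_{A\ \text{acyclic}}\ \sum_{i=1}^d\Big(\tfrac12\Big\|v_i-\sum_jA_{ij}v_j\Big\|^2+\lambda\|A_i\|_1\Big). \tag{1}
$$

Up to a rescaling of $\lambda$, this is the NOTEARS problem on $m$ samples. It is also Eq. (6) of [11] with squared error and all nodes numerical.

**The mixed objective.** For classification, iDAG adds a label node $0$. Its profile $v_0=y$ lists the numerical class codes and may be used to predict features. Its own row $a$ costs

$$
\sum_{k=1}^m\ell_{ce}\big(W(a\odot\nu_k),y_k\big)+\lambda\|a\|_1, \tag{2}
$$

where $\ell_{ce}$ is the cross-entropy and $W\in\mathbb Q^{C\times d}$ is frozen during the graph step.

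### 3.1. From Graphs to Orders of Points

For a finite family $Y\subset\mathbb R^m$, define

$$
c(v\mid Y)=\min_a\ \tfrac12\Big\|v-\sum_{u\in Y}a_uu\Big\|^2+\lambda\|a\|_1,
$$

$$
H(Y)=\operatorname{conv}(\{0\}\cup Y\cup-Y),\qquad K(Y)=\{\theta:|\langle\theta,u\rangle|\le\lambda\ \text{for all }u\in Y\}.
$$

The *cost of an order* is $\sum_i c(v_i\mid\text{predecessors of }i)$, and OPT is the least cost of an order. Each term is a convex quadratic program, solvable exactly in polynomial time [13]. We identify nodes with their profiles when convenient.

We use three facts. The first two are standard [21, 22].

* **(F1)** A vector $a$ with residual $\theta=v-\sum a_uu$ is optimal if and only if $\theta\in K(Y)$ and $\langle\theta,u\rangle=\lambda\operatorname{sign}(a_u)$ whenever $a_u\neq0$. Some optimum has at most $\operatorname{rank}Y$ nonzero entries.
* **(F2)** The optimal residual is the projection of $v$ onto $K(Y)$. In particular $\|\theta\|\le\|v\|$. Moreover, $c(v\mid Y)=\frac12\|v\|^2-\frac12\operatorname{dist}(v,K(Y))^2$.
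* **(F3)** If $v\in H(Y)$, then $c(v\mid Y)\le\lambda$. If $sH(Y)\subseteq H(Y')$ with $0<s\le1$, then $c(v\mid Y')\le c(v\mid Y)/s$.

Fact (F3) holds because $tH(Y)$ is the set of vectors that can be fitted with $\|a\|_1\le t$.

## 4. Main Results

### 4.1. Exact Searching at Rank Two

We first consider profiles of equal norm. These arise whenever features are standardized, which removes the information that marginal variances would otherwise give the search [17].

**Theorem 1.** *If all profiles have the same norm and $r\le2$, then (1) can be solved exactly in polynomial time, using $O(d^3)$ lasso problems with at most two regressors each.*

Appendix A contains the proof. Among its predecessors and their negatives, each feature needs only its two angular neighbors. Placing a feature therefore splits the remaining problem into independent parts.

### 4.2. Hardness at Rank Three

**Theorem 2.** *For every fixed $m\ge3$, problem (1) is NP-hard, even when $r\le 3$, all profiles are unit vectors, and all numerators and denominators in the input are bounded by a polynomial in $d$. For some constant $\kappa$, it is NP-hard to approximate these instances within a factor $1+d^{-\kappa}$.*

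Appendix B contains the proof. We place a grid graph on a small cap of the sphere, with $\lambda$ chosen so that only grid neighbors are useful parents. To first order, the score asks every node except one to have an earlier neighbor. To second order, it rewards a node that lies between two of its parents. This reward acts as a logical AND, from which we build a test for Hamiltonicity.

**Corollary 1.** *Minimizing the mixed objective is NP-hard for two domains, two classes coded by $\pm1$, and prototypes of unit Euclidean norm.*

The number of prototypes used on CMNIST is thus already enough for worst-case hardness.

### 4.3. Approximate Searching at Every Fixed Rank

**Theorem 3.** *There is a computable function $f$ and a deterministic algorithm that, given any instance of (1) of bit length $\ell$ and any $\varepsilon>0$, returns a DAG of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time*

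$$f(r,\varepsilon)\,d^{2r}\,\ell^{O(1)}.$$

*For the mixed objective, the same ratio is achieved in time $f'(m,C,\varepsilon)\,d^{O(mC)}\ell^{O(1)}$, with $f'$ computable.*

Appendix C contains the proof. Its starting point is that a parent and its child together always cost at least $\lambda$. A stretch of the optimal order with cost $O(\lambda)$ therefore contains only boundedly many nodes that must be tracked. We periodically pay again for a small summary of the past, so that older nodes can be forgotten and rounding errors do not accumulate. The search then becomes a shortest-path computation.

By Theorem 2, the dependence on $1/\varepsilon$ cannot be made polynomial for any $r\ge3$, unless P = NP.

## 5. Further Analysis

**Effect of the two regularizers.** Hardness at fixed rank needs both acyclicity and the sparsity penalty. If only self-loops are forbidden, (1) is convex. If $\lambda=0$, a node in the span of its predecessors costs nothing and can be moved to the end, so it suffices to enumerate the at most $d^r$ ordered bases.

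**Effect of standardization.** Centered profiles have rank at most $m-1$. Also, $\mathbb Q^3$ embeds isometrically in the centered subspace of $\mathbb Q^4$ through three rows of a normalized Hadamard matrix. For centered features of unit variance, (1) is therefore polynomial with three samples and NP-hard with four.

**Limitations.** The results concern optimization of the score and do not say whether its minimizer is causal. The hard instances have nearly collinear profiles and a penalty close to the level that empties the graph. Corollary 1 uses $W=0$, so its hardness comes from the feature rows. Our function $f$ is doubly exponential, and we do not propose the scheme as a practical solver.

## 6. Conclusion

With a fixed number of prototypes, the DAG score can be approximated to any fixed accuracy in polynomial time, although exact minimization is NP-hard from three prototypes on. For features of equal norm this threshold is sharp. Two questions remain open: the exact complexity at rank two with unequal norms, and whether the exponent of $d$ in Theorem 3 must grow with the rank.

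## Appendix A. Proof of Theorem 1

Work in a plane containing the profiles, and let $\varrho>0$ be their common norm. Let $S$ be a nonempty set of profiles. Let $p,q$ be angularly consecutive members of $\pm S$, possibly coinciding, and let $\Gamma$ be the closed sector from $p$ to $q$.

**Claim.** If $v\in\Gamma$, then $c(v\mid S)=c(v\mid\{p,q\})$.

The set $K(S)$ contains the disk of radius $\lambda/\varrho$ and lies in the half-plane $\langle\theta,p\rangle\le\lambda$. Hence for $s\ge0$ the point $sp$ projects to $\min(s,\lambda/\varrho^2)\,p\in\Gamma$. The same holds for $sq$.

Let $\theta$ be the projection of $v$ onto $K(S)$. Every point of the segment $[v,\theta]$ also projects to $\theta$. If $\theta\notin\Gamma$, this segment meets a boundary ray of $\Gamma$, whose points project into $\Gamma$. That is a contradiction, so $\theta\in\Gamma$. The same argument applies to $K(\{p,q\})$.

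For $\theta'\in\Gamma$, the maximum of $\langle\theta',u\rangle$ over $u\in\pm S$ is attained at $p$ or $q$, since the norms are equal. Thus $K(S)\cap\Gamma=K(\{p,q\})\cap\Gamma$. The two sets are therefore equally far from $v$, and (F2) proves the claim.

Changing the sign of a profile changes no cost. We may thus sort the profiles by angle in $[0,\pi)$ and extend the sequence by $v_{i+d}=-v_i$. Put $T(i,i+1)=0$ and, for $2\le j-i\le d$,

$$
T(i,j)=\min_{i<k<j}\big[c(v_k\mid\{v_i,v_j\})+T(i,k)+T(k,j)\big].
$$

Suppose that $i$ and $j$ have been placed and no node between them has. By the claim and induction, $T(i,j)$ is the least cost of the nodes between them, with $k$ being the first of these to be placed. Choosing the first node of the whole order gives

$$\mathrm{OPT}=\varrho^2/2+\min_{1\le i\le d}T(i,i+d).$$

Backtracking recovers the DAG. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

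### B.1. Realizing a Grid Problem with Three Samples

Let $G$ be a connected induced subgraph of the square grid with $N\ge2$ vertices, translated into $[0,N]^2$. Give its edges weights $t_{xz}\in\{0,4\}$. For an order $\pi$ of its vertices, let $P_x$ be the set of earlier neighbors of $x$. The *reward* $\rho_x$ is $0$ if $P_x=\emptyset$, and otherwise

$$
\rho_x=\max_{p}\Big[\sum_{z}p_zt_{xz}+\operatorname{Var}(p)\Big],\qquad \operatorname{Var}(p)=\tfrac12\sum_{z,z'}p_zp_{z'}\|z-z'\|^2,
$$

where $p$ ranges over probability vectors on $P_x$. Since $\operatorname{Var}(p)\le\sum_zp_z\|z-x\|^2=1$, we have $0\le\rho_x\le5$.

Let $R(\pi)=\sum_x\rho_x$, and let $s(\pi)$ count the vertices with $P_x=\emptyset$. Call $\pi$ *connected* if $s(\pi)=1$. In this appendix, $O(\cdot)$ hides factors bounded by fixed polynomials in $N$, and $\eta=N^{-\kappa_0}$ for a sufficiently large integer constant $\kappa_0$.

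**Lemma 1.** *Let $\lambda=1-\frac34\eta^2$. One can compute unit vectors $v_x\in\mathbb Q^3$ in polynomial time, with polynomially bounded numerators and denominators, such that every order $\pi$ has cost*

$$
\frac N2-\frac{\eta^4}{32}\Big(N-s(\pi)+\eta^2R(\pi)+O(\eta^4)\Big). \tag{3}
$$

*Proof.* Choose $\zeta_x\in\frac18\mathbb Z^2$ such that every edge $xz$ satisfies

$$8\langle x-z,\zeta_x-\zeta_z\rangle=\|x\|^2+\|z\|^2-t_{xz}.$$

Horizontal edges constrain only first coordinates, and vertical edges only second coordinates. Each family of edges forms disjoint paths, so the equations can be solved along each path starting from zero. The solution is polynomially bounded.

Put $\xi_x=\frac\eta2(x+\eta^2\zeta_x)$ and apply inverse stereographic projection:

$$v_x=\frac{(2\xi_x,\ 1-\|\xi_x\|^2)}{1+\|\xi_x\|^2}.$$

Then $\|v_x\|=1$ and $\langle v_x,v_z\rangle=1-\eta^2D_{xz}/2$, where

$$
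D_{xz}=\frac{\|x-z+\eta^2(\zeta_x-\zeta_z)\|^2}{(1+\|\xi_x\|^2)(1+\|\xi_z\|^2)}=\|x-z\|^2+O(\eta^2).
$$

In particular, all inner products exceed $1/2$. On edges, the choice of $\zeta$ gives $D_{xz}=1-\eta^2t_{xz}/4+O(\eta^4)$.

Set $b_{xz}=\langle v_x,v_z\rangle-\lambda=\frac{\eta^2}4(3-2D_{xz})$. Distinct nonadjacent vertices have $\|x-z\|^2\ge2$ because $G$ is induced, so $b_{xz}<0$ for them. On edges,

$$b_{xz}=\tfrac{\eta^2}{4}\big(1+\eta^2t_{xz}/2+O(\eta^4)\big).$$

If $P_x=\emptyset$, then $a=0$ satisfies (F1), and $x$ costs $1/2$. Otherwise, first restrict to nonnegative coefficients supported on $P_x$. Write them as $a=\tau p$, with $\tau\ge0$ and $p$ a probability vector. The objective is

$$
\tfrac12-\tau\sum_zp_zb_{xz}+\tfrac{\tau^2}2\Big\|\sum_zp_zv_z\Big\|^2,
\qquad\text{where}\quad
\Big\|\sum_zp_zv_z\Big\|^2=1-\eta^2\operatorname{Var}(p)+O(\eta^4).
$$

The best $\tau$ is $O(\eta^2)$. Minimizing over $\tau$ and then over $p$ gives

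$$\tfrac12-\tfrac{\eta^4}{32}\big(1+\eta^2\rho_x+O(\eta^4)\big).$$

It remains to show that the restriction loses nothing. Let $\theta$ be the residual of the restricted optimum.

* For $z\in P_x$, restricted optimality gives $\langle\theta,v_z\rangle\le\lambda$, with equality if $a_z>0$.
* For any other predecessor $z$, we have $\langle\theta,v_z\rangle\le\langle v_x,v_z\rangle<\lambda$.
* For all $z$, we have $\langle\theta,v_z\rangle\ge\frac12-\tau>0$.

Thus (F1) holds for the unrestricted problem. Summing over $x$ proves (3). ∎

### B.2. Encoding Hamiltonian Cycles

We use two published results.

* Deciding Hamiltonicity is NP-complete for planar digraphs in which each vertex meets at most three arcs [15].
* A planar graph of maximum degree at most four can be drawn, in polynomial time and area, with vertices at grid points and edges along internally disjoint grid paths [19].

Let $\mathcal D$ be such a digraph on $n\ge2$ vertices. We may assume that it is loopless and weakly connected, and that every vertex has an incoming and an outgoing arc.

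**Hubs and gates.** Create two *vertex hubs* $u^{\rm in},u^{\rm out}$ for each vertex $u$, and one *arc hub* $e$ for each arc. For each arc $e=(u,w)$, add four *gates*. Each gate is joined to hubs by two edges called its *arms*, and possibly by a third called its *stem*.

| Gate | Arms lead to | Stem leads to |
|---|---|---|
| toll | $u^{\rm in}$ and $e$ | none |
| copy | $e$ and $e$ | $u^{\rm out}$ |
| copy | $e$ and $e$ | $w^{\rm in}$ |
| join | $u^{\rm out}$ and $w^{\rm in}$ | $e$ |

This multigraph is connected. To see that it is planar, take a plane drawing of $\mathcal D$, put $u^{\rm in}$ at $u$, and put each arc hub at the midpoint of its arc. The at most two arcs leaving $u$ are consecutive around $u$. So $u^{\rm out}$ can be placed between them, or beside the only one, and joined to their midpoints without crossings.

Each arc hub $e$ now has three edges. Insert the toll and the two copy gates on them, and double the edges between $e$ and the copy gates. Draw the arms of the join gate alongside the route from $u^{\rm out}$ through $e$ to $w^{\rm in}$, on the side away from the toll. Its stem then reaches $e$ without a crossing.

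**Drawing.** Replace each hub by a path whose vertices receive its incident edges one each, in cyclic order. The result is a simple planar graph of maximum degree three. Draw it on the grid and scale by three.

We next make the arms of every gate leave in opposite directions. If they are perpendicular, then up to symmetry the gate is at the origin, its arms leave east and south, and north is unused. Replace the first unit of the eastern arm by the detour $(0,0),(0,1),(1,1),(1,0)$. The scaling leaves room for all these detours to be disjoint.

Scale by three again, and let $G$ consist of all grid points on the drawing. The grid graph induced on these points is a subdivision of the drawn graph. Deleting the gates leaves one tree for each hub, and each tree vertex has at most one gate neighbor. Give tree edges weight $4$ and edges at gates weight $0$. Put

$$R^*=4\cdot\#\{\text{tree edges}\}+\#\{\text{gates}\}-(n-1).$$

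**Lemma 2.** *If $\mathcal D$ is Hamiltonian, some connected order has reward $R^*$. Otherwise every connected order has reward at most $R^*-1$.*

*Proof.* Consider a tree vertex with $j$ earlier tree neighbors. If $j=0$, its reward is $0$. If $j=1$, putting mass $q$ on an earlier gate gives at most $4(1-q)+4q(1-q)\le4$, so its reward is exactly $4$. If $j\ge2$, its reward is at most $5\le4j$. The trees therefore contribute at most $4$ per edge, with equality if each tree is listed in a connected order.

A gate has reward at most $1$, with equality if both of its arm neighbors are earlier. Call a gate *bad* if it has at most one earlier neighbor. A bad gate has reward $0$. Hence

$$R(\pi)\le R^*+(n-1)-\#\{\text{bad gates}\}. \tag{4}$$

*From a cycle to an order.* Let $e_1,\dots,e_n$ be the arcs of a Hamiltonian cycle, in sequence. List every tree in a connected order, starting next to the gate just listed when there is one. Proceed as follows.

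1. List the tree of $e_1$. Then list its two copy gates, each followed by the tree at its stem.
2. For $i=2,\dots,n$, list the toll of $e_i$, and then treat $e_i$ as in step 1. Every vertex hub has now been listed exactly once.
3. For each remaining arc, list its join gate and then its tree.
4. List all remaining gates.

This order is connected. Apart from the $n-1$ tolls of step 2, every gate follows both of its arm neighbors. The reward is $R^*$.

*From an order to a cycle.* By (4), it suffices to find a Hamiltonian cycle given a connected order with at most $n-1$ bad gates.

Scan the order while maintaining a set $M$ of *marked* vertex hubs, initially empty. An arc hub $(u,w)$ counts as marked when $u^{\rm out},w^{\rm in}\in M$, and marking it means adding these two hubs to $M$. If the first vertex lies in a tree, mark its hub. Whenever a gate is scanned, mark all hubs adjacent to it.

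Because the order is connected, every scanned tree vertex belongs to a marked hub. At the end, $|M|=2n$. For a gate of $e=(u,w)$, the table shows the following.

* A gate with at least two earlier neighbors adds nothing to $M$.
* A copy or join gate with one earlier neighbor adds at most one element, since one of $u^{\rm out},w^{\rm in}$ is already marked.
* A toll reached from $e$ adds at most $u^{\rm in}$. A toll reached from $u^{\rm in}$ adds at most $u^{\rm out}$ and $w^{\rm in}$.

If the first vertex were a gate, it would be bad and add at most three elements, giving $|M|\le3+2(n-2)<2n$. If it lay in a vertex hub, we would have $|M|\le1+2(n-1)<2n$. It therefore lies in an arc hub $e_1$, and there are exactly $n-1$ bad gates, each adding two elements. These must be the tolls of arcs $e_2,\dots,e_n$, in scanning order, each reached from its tail.

The arcs $e_1,\dots,e_n$ have distinct tails and distinct heads, so they partition the vertices into directed cycles. For $i\ge2$, the tail $u$ of $e_i$ had $u^{\rm in}$ marked beforehand, so $u$ is the head of an earlier $e_j$. By induction, all these arcs lie on the cycle of $e_1$, which is therefore Hamiltonian. ∎

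### B.3. Proof of Theorem 2

Apply Lemma 1 to $G$, so that $d=N$. Take $\kappa_0$ large enough that the error term inside the parentheses of (3) is at most $\eta^2/4$ in absolute value, and that $(5N+1)\eta^2<1$.

If $\mathcal D$ is Hamiltonian, some order makes the expression in parentheses at least $N-1+\eta^2(R^*-\frac14)$. Otherwise every order makes it at most $N-1+\eta^2(R^*-\frac34)$. For connected orders this is Lemma 2. For the others it follows from $s(\pi)\ge2$, $R(\pi)\le5N$ and $R^*\ge0$.

The two cases differ in cost by at least $\eta^6/64$, while $\mathrm{OPT}\le N/2$. This proves both assertions for $m=3$. For larger $m$, append zero coordinates. ∎

### B.4. Proof of Corollary 1

Take $W=0$ and $y=(1,-1,1,-1)$. Embed the profiles of Theorem 2 in $y^\perp$ using the orthonormal basis

$$\tfrac12(1,1,1,1),\qquad\tfrac12(1,1,-1,-1),\qquad\tfrac12(1,-1,-1,1).$$

Each of the four prototypes has squared norm at most $N$. We raise each squared norm to exactly $N^2$ by adding *padding* features, whose profiles have a single nonzero entry, a rational in $(0,\frac12]$. Use entries $\frac12$ until the deficit $p/q$ is below $\frac14$. Then write $p/q=pq/q^2$, expand $pq$ in binary, and write each power of two as a sum of one or two integer squares. This takes polynomially many features.

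Now divide all feature profiles by $N$ and $\lambda$ by $N^2$. The prototypes have unit norm. Up to a common factor, the feature costs are those of the unscaled instance with label profile $Ny$, which we analyze instead.

The label costs $4\log2$ wherever it stands, so we may move it to the front. Consider an original feature regressed on its original predecessors. Its residual lies in $y^\perp$ and has norm at most $1$. Since $\lambda\ge\frac12$, this residual satisfies the constraints in (F1) for the label and for all padding features. The cost of the feature is therefore unchanged.

A padding feature regressed on the label alone has a residual of norm at most $\frac12$. This residual satisfies the constraints for all other features, so the cost of a padding feature does not depend on the order. Hence any minimizer of the mixed objective yields an optimal order for the original instance. ∎

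## Appendix C. Proof of Theorem 3

Work in the span of $V$. We may assume that $r\ge1$ and that $1/\varepsilon\ge2$ is an integer. Set

$$k=(3/\varepsilon)^r,\qquad g=k/\varepsilon,\qquad L=2\big((r+1)g+k\big).$$

For compact convex sets $X,X'$ and scalars $s>s'\ge0$, comparing support functions gives

$$sX\subseteq X'+s'X\quad\Longrightarrow\quad(s-s')X\subseteq X'. \tag{5}$$

Every $S\subseteq V$ has a *kernel* $Q\subseteq S$ with $|Q|\le k$ and $(1-\varepsilon)H(S)\subseteq H(Q)$. Indeed, let $Q$ be a maximal $\varepsilon$-separated subset of $S$ in the norm on $\operatorname{span}S$ whose unit ball is $H(S)$. Comparing volumes gives $|Q|\le(1+2/\varepsilon)^r$. Maximality gives $H(S)\subseteq H(Q)+\varepsilon H(S)$, and (5) applies.

### C.1. Nearly Optimal Orders with Bounded Memory

Fix an optimal order and optimal rows $A_i$ with at most $r$ nonzero entries each. Let $c_i$ and $\theta_i$ be the cost and residual of node $i$.

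**Lemma 3.** *If $A_{ij}\ne0$, then $c_i+c_j\ge\lambda$.*

*Proof.* We have $v_j=\theta_j+\sum_lA_{jl}v_l$, and every parent of $j$ precedes $i$. By (F1),

$$
\lambda=|\langle\theta_i,v_j\rangle|\le|\langle\theta_i,\theta_j\rangle|+\lambda\|A_j\|_1\le\tfrac12\|\theta_i\|^2+\tfrac12\|\theta_j\|^2+\lambda\|A_j\|_1\le c_i+c_j.\qquad∎
$$

Let $\beta_i=c(v_i\mid V)$, where $v_i$ itself is allowed as a regressor. A *word* is a sequence $i_1,\dots,i_T$ of nodes, in which repetitions and omissions are allowed. Its *window* $U_t$ consists of the profiles of the last $L$ letters before position $t$, or of all earlier letters if there are fewer. The *price* of the word is

$$\Phi=\sum_{t=1}^Tc(v_{i_t}\mid U_t)+\sum_{i\text{ omitted}}\beta_i.$$

**Lemma 4.** *Some word satisfies $\Phi\le\frac{1+2\varepsilon}{1-\varepsilon}\mathrm{OPT}$ and $(1-\varepsilon)H(V)\subseteq H(U_{T+1})$.*

*Proof.* Call $i$ *heavy* if $c_i\ge\lambda/2$. By Lemma 3, a node that is not heavy has only heavy parents.

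Cut the optimal order into $J$ consecutive blocks. Each has exactly $g$ heavy nodes, except the last, which has at most $g$. Then $(J-1)g\lambda/2\le\mathrm{OPT}$. Let $S_b$ be the union of the first $b$ blocks and $Q_b$ a kernel of $S_b$, with $S_0=Q_0=\emptyset$.

Let $I_b$ consist of the nodes of block $b$ that are heavy, are parents of heavy nodes of that block, or belong to $Q_b$. Every parent of a node in $I_b$ lies in $I_b\cup S_{b-1}$.

The word has $J$ segments. Segment $b$ lists $I_b$ in the optimal order and then lists $Q_b\cap S_{b-1}$. It contains all of $Q_b$ and has length at most $(r+1)g+k=L/2$. Every window in segment $b$ therefore contains $Q_{b-1}$ and all earlier letters of the segment. By (F3):

* a letter $i\in I_b$ costs at most $c_i/(1-\varepsilon)$;
* a letter in $Q_b\cap S_{b-1}$ costs at most $\lambda/(1-\varepsilon)$;
* an omitted node has $\beta_i\le c_i$.

There are at most $k(J-1)$ letters of the second kind, and $k(J-1)\lambda\le2\varepsilon\,\mathrm{OPT}$. This proves the bound on $\Phi$. The final window contains $Q_J$, which proves the inclusion. ∎

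### C.2. The Shortest-Path Algorithm

Put $\delta=\varepsilon/L$ and $\gamma=\delta/(4r)$. A *state* is a subset of $H(V)$ of the form $\{Bz:z\in Z\}$. Here the columns of $B$ are linearly independent profiles, and $Z$ is a set of vectors with entries in $\gamma\mathbb Z\cap[-1,1]$. The empty set is a state. There are at most $(d+1)^r2^{(1+2/\gamma)^r}$ states.

Draw an arc $\sigma\to\sigma'$ with letter $i$ whenever $\sigma'\subseteq H(\sigma\cup\{v_i\})$. Its length is $c(v_i\mid\sigma)-\beta_i$, which is nonnegative by (F3). Call $\sigma$ *final* if $(1-\varepsilon)^2H(V)\subseteq H(\sigma)$.

The algorithm finds a shortest path from the empty state to a final state. It orders the nodes by their first occurrence on this path, appends all remaining nodes, and solves the lasso problems for that order. All inclusions are checked by linear programming, so the running time is as claimed.

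**A short path gives a cheap order.** Let the path have length $\Lambda$. By induction, each state on it lies in $H(S)$, where $S$ is the set of letters read so far. A node that occurs on the path therefore costs at most $\beta_i$ plus the length of its first arc. Since the last state is final, every other node costs at most $\beta_i/(1-\varepsilon)^2$. The output thus costs at most

$$\Big(\Lambda+\sum_i\beta_i\Big)\Big/(1-\varepsilon)^2. \tag{6}$$

**A short path exists.** Take the word of Lemma 4, and let each letter shrink with age:

$$Y_t=\{(1-\delta)^{t-\tau}v_{i_\tau}:\ \max(0,t-L)<\tau\le t\}.$$

All scale factors are at least $(1-\delta)^L\ge1-\varepsilon\ge\frac12$. We construct states $\sigma_t$, with $\sigma_0=\emptyset$, such that

$$(1-\delta)H(Y_t)\subseteq H(\sigma_t)\subseteq H(Y_t). \tag{7}$$

Among the profiles in $U_{t+1}$, choose a basis $B$ of their span with maximum volume. By Cramer's rule, every $u\in Y_t$ has $B$-coordinates in $[-1,1]$. Round the coordinates of $(1-\delta/2)u$ toward zero to multiples of $\gamma$, and let $\sigma_t$ be the set of rounded points.

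The columns of $B$ lie in $2H(Y_t)$, so each rounding error lies in $2r\gamma H(Y_t)=\frac\delta2H(Y_t)$. This gives the right inclusion of (7). It also gives $(1-\frac\delta2)H(Y_t)\subseteq H(\sigma_t)+\frac\delta2H(Y_t)$, and (5) yields the left inclusion.

Since $Y_t\subseteq(1-\delta)Y_{t-1}\cup\{v_{i_t}\}$, relation (7) shows that $\sigma_{t-1}\to\sigma_t$ is an arc with letter $i_t$. It also shows that

$$H(\sigma_t)\supseteq(1-\delta)^LH(U_{t+1})\supseteq(1-\varepsilon)H(U_{t+1}).$$

In particular, $\sigma_T$ is final. By (F3) and $\beta_i\ge0$, the shortest path length satisfies

$$
\Lambda+\sum_i\beta_i\le\sum_tc(v_{i_t}\mid\sigma_{t-1})+\sum_{i\text{ omitted}}\beta_i\le\frac{\Phi}{1-\varepsilon}.
$$

Together with (6) and Lemma 4, this bounds the approximation ratio by $(1+2\varepsilon)/(1-\varepsilon)^4$. Dividing $\varepsilon$ by a suitable constant proves the first assertion.

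### C.3. The Label Node

The logits in (2) form a vector in $\mathbb R^{mC}$ that depends linearly on $a$. Some optimal label row therefore has at most $mC$ nonzero entries.

For each set $P$ of at most $mC$ features, let $c_0(P)$ be the minimum of (2) over rows supported on $P$. Let $\mathrm{OPT}_P$ be the least total feature cost over orders in which $P$ precedes node $0$. The mixed optimum is $\min_P[c_0(P)+\mathrm{OPT}_P]$. We enumerate $P$ and approximate both terms.

**The label row.** Computing $c_0(P)$ is a Lipschitz convex minimization over $\|a\|_1\le m\log C/\lambda$. Put $\mu=1+\max|W_{cj}\nu_{kj}|$. If $\|a\|_1\le1/\mu$, all logits lie in $[-1,1]$. For $C\ge2$ this gives

$$c_0(P)\ge\min\{\lambda/\mu,\ \log(1+e^{-2})\}.$$

The ellipsoid method reaches additive error $\alpha$ in time polynomial in $\ell$ and $\log(1/\alpha)$ [9]. By the lower bound, it also reaches relative error $\varepsilon$ in polynomial time.

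**The feature rows.** Add $v_0$ to $V$, so that the rank is still at most $m$. Give node $0$ no parents and cost zero everywhere, including $\beta_0=0$. Lemma 3 remains valid for two feature nodes, so every parent of a non-heavy feature is heavy or is node $0$.

In Lemma 4, add to $I_b$ all members of $P\cup\{0\}$ in block $b$, and increase $L$ by $2(mC+1)$. Every parent of a node in $I_b$ still lies in $I_b\cup S_{b-1}$, so the same estimates hold with $\mathrm{OPT}_P$ in place of OPT. In the resulting word, node $0$ occurs, and it first occurs after all of $P$.

Finally, let each state also record which members of $P\cup\{0\}$ have been read. Allow the letter $0$ only after all of $P$ has been read, and require final states to have read $0$. Both directions of Section C.2 are unchanged, and every output order places $P$ before the label. The number of states grows by a factor of at most $2^{mC+1}$. This approximates $\mathrm{OPT}_P$ within the stated time. ∎
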